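# Cross-Validated Selection of the Training Set: Attaining Lower Quantiles of the Conditional Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional risk of an estimator is random: some training sets are luckier than others. Oracle inequalities for cross-validation choose among estimators and accept this luck. We ask whether validation can select the luck as well. It can, provided the data generating distribution has a density bounded by some $\Lambda$ with respect to a known distribution.

Suppose that, on $n(1-p)$ observations, the best of a collection of arbitrary estimators reaches a given risk with probability only $\delta$. We construct a selector that uses $n$ observations and nearly reaches that risk with probability $1-\epsilon$. For quadratic loss functions, the additional remainder has order
$$u\log(e\Lambda/u),\qquad u=\frac{\log(1/(\delta\epsilon))}{np^2}.$$
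For general bounded losses it is the square root of this quantity. When $\delta\epsilon$ is below an absolute constant, no procedure can improve either order.

Three consequences follow at nonparametric rates. The full-sample oracle can be beaten whenever its rescaled excess risk has a non-degenerate limit. The minimax risk obeys an exponential strong converse, with its exact constant. Asymptotically Bayes estimators are relatively stable on average. The main tool is a reverse hypercontractive inequality for a resampling scheme that requires no draws from the unknown distribution.

## 1 Introduction

### 1.1 Motivation

Dudoit and van der Laan (2003) compare the cross-validated selector with an oracle that minimizes the *conditional* risk over $K$ candidate estimators. Their oracle chooses the estimator but not the training set, since the split vector is averaged out. Its risk $\tilde\theta_n(\tilde k_n)$ is therefore random. Their Corollary 1 allows this randomness to survive in the limit, through the condition
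$$n^\gamma\big(\tilde\theta_n(\tilde k_n)-\theta\big)\Rightarrow Z,$$
where $\theta$ is the optimal risk and $Z$ is a positive random variable.

If $Z$ is not constant, some learning sets are better than others by a constant factor. This suggests a question. *With the same small proportion $p$ of spare observations, can validation select a lucky training set, so that a risk which the oracle attains only occasionally is attained almost always?*

The oracle inequalities of van der Vaart et al. (2006), Lecué and Mitchell (2012), and Maillard et al. (2021) do not address this, because their benchmarks average over training sets. Bumping (Tibshirani and Knight, 1999) keeps the best of many bootstrap fits, but comes with no guarantee of this kind.

The standard general method is confidence boosting, which trains on disjoint batches and validates the results (Haussler et al., 1991; Mehta, 2017; Bassily et al., 2018, Theorem B.1). To turn a success probability $\delta$ into $1-\epsilon$, it multiplies the sample size by a factor of order $\log(1/\epsilon)/\delta$. Even a constant factor destroys asymptotic optimality at a rate $n^{-\gamma}$. We need a factor $1+o(1)$, so the competing training sets must overlap almost completely.

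### 1.2 Outline

Section 2 introduces a quantile benchmark and a selector. The selector validates estimators fitted to many *edited* training sets, in which some observations are dropped and a few are replaced by synthetic ones.

Section 3 shows that the selector attains the benchmark for quadratic losses (Theorem 1) and general bounded losses (Theorem 2). In the setting above, it replaces $Z$ by the left endpoint of its support (Corollary 1). Theorem 3 shows that the new remainder has the optimal joint dependence on $n$, $p$, $\delta$, $\epsilon$, and $\Lambda$. Thus the role that $np$ plays in selecting an estimator is played by $np^2$ in selecting a training set.

Section 4 derives a strong converse for the minimax risk (Theorem 4) and shows that optimality forces relative stability (Theorem 5). Section 5 discusses limitations. No stability, symmetry, or consistency is assumed of the candidate estimators.

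## 2 Framework for selecting a training set

### 2.1 Loss-based estimation and the quantile benchmark

**Model and risk.** Let $X_1,\dots,X_n$ be i.i.d. with distribution $P$ on a measurable space $\mathcal X$. All maps are assumed measurable. For a loss function $L$ and a parameter space $\mathbf\Psi$, let $\Theta(\psi',P)=\int L(x,\psi')\,dP(x)$. Let $\psi$ minimize this risk over $\mathbf\Psi$, with minimum $\theta$. The *risk difference* of $\psi'$ is
$$d(\psi',P)\equiv\Theta(\psi',P)-\theta .$$

**Benchmark.** The candidates $\hat\Psi_1,\dots,\hat\Psi_K$ map finite sequences in $\mathcal X$ to $\mathbf\Psi$. Fix $p\in(0,1/2]$ such that $m\equiv np$ is an even integer, and put $t\equiv n-m$. The oracle's risk difference at sample size $t$, and its lower $\delta$-quantile, are
$$D_t\equiv\min_{k\le K}d\big(\hat\Psi_k(X_1,\dots,X_t),P\big),\qquad q_t(\delta)\equiv\inf\{x:\Pr(D_t\le x)\ge\delta\}.$$
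In the notation of Section 1.1, $D_t=\tilde\theta_t(\tilde k_t)-\theta$.

**Assumptions.** We use A1 together with either A2 or A3.

- **A1 (domination).** $P\le\Lambda Q$ for a known distribution $Q$ and a known constant $\Lambda\ge1$.
- **A2 (quadratic loss).** For every $\psi'\in\mathbf\Psi$, the variable $\xi=L(X,\psi')-L(X,\psi)$ satisfies $|\xi|\le M/2$ a.s. and $\mathrm{Var}[\xi]\le M\,E[\xi]$.
- **A3 (general loss).** $0\le L\le M$.

Assumption A1 puts no lower bound on the density, and only $\log\Lambda$ enters the risk bounds. It covers bounded densities on a cube, and binary outcomes with a bounded covariate density on a cube. It also covers *every* distribution on records of $b$ bits, with $Q$ uniform and $\Lambda=2^b$.

For the squared error loss, with $\psi(W)=E[Y\mid W]$ and with outcomes and predictions bounded by $M_0$, A2 holds with $M=16M_0^2$ (Dudoit and van der Laan, 2003, Lemma 3).

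Randomized candidates are covered too. Attach an independent uniform seed to each observation, and replace $Q$ by its product with the uniform distribution. This leaves $\Lambda$ unchanged.

### 2.2 Edited training sets

Ordinary splits cannot attain the benchmark. Suppose a training set is lucky exactly when it meets a certain set of probability $1/t$. This happens with probability about $1-1/e$. But with probability about $e^{-n/t}$ the whole learning set misses that set, and then no subsample or bootstrap sample is lucky. We therefore allow a few synthetic observations.

An *edit* of a pool $X_1,\dots,X_N$, with deletion rate $\alpha$ and substitution rate $\kappa$, starts from an empty list and reads the pool in order. While the list has fewer than $t$ entries, it takes one of three actions on reading $X_i$, chosen independently of everything else:

- with probability $(1-\kappa)(1-\alpha)$, it appends $X_i$;
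- with probability $(1-\kappa)\alpha$, it skips $X_i$;
- with probability $\kappa$, it appends a fresh draw from $Q$ in place of $X_i$.

If the pool runs out before the list has $t$ entries, the edit is called *incomplete*, and the list is padded with draws from $Q$.

### 2.3 The selector

Given $\delta,\epsilon\in(0,1/2]$, define
$$\ell\equiv\log\frac1{\delta\epsilon},\qquad u\equiv\frac{\ell}{np^2},\qquad \rho\equiv u\log\frac{e\Lambda}{u},\qquad \Delta\equiv\frac{\log K}{np}+125\rho. \tag{1}$$
We assume throughout that $u\le1$. We shall repeatedly use
$$m\rho\ \ge\ mu\ =\ \ell/p\ \ge\ 2\ell\ >\ 2. \tag{2}$$

**Step 1.** Take the first $N=t+m/2$ observations as the pool and the other $m/2$ as the validation set.

**Step 2.** Draw $R=\lceil e^{82m\rho}\rceil$ conditionally independent edits of the pool, with $\alpha=p/8$ and $\kappa=\alpha u$. Apply each candidate to each edit.

**Step 3.** Among these $RK$ fits, let $\hat\psi_n$ be one with the smallest average loss on the validation set.

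Apart from padding, an edit contains on average at most $\ell/(8p)$ synthetic observations, whatever the value of $n$. All probabilities below include the randomness of the edits.

By the *default tuning* we mean $p\asymp1/\log n$ and $\delta=\epsilon=1/n$. With this tuning,
$$\Delta=O\!\left(\frac{\log^3(n)\,\log(nK\Lambda)}{n}\right). \tag{3}$$
In asymptotic statements, $M$ is fixed. The quantities $K$ and $\Lambda$ may depend on the sample size, subject to $\log(K\Lambda)\le n^{o(1)}$.

## 3 Results for estimator selection

We first show that, for most pools, a random edit falls in any given event of probability $\delta$ with probability $e^{-O(m\rho)}$. For fixed $p$, $\delta$, $\epsilon$, and $\Lambda$, this is only polynomially small in $n$. The argument starts from an inequality in one real variable.

**Lemma 1.** *Let $0<\alpha\le1/2$, $s\alpha\ge5$, and $\beta\ge\alpha e^{-s\alpha/4}$. Then, for all $g\ge0$,*
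$$\{(1-\alpha)g^s+\alpha\}^{-1/s}\le1-(1-\alpha)(g-1)+\frac\beta s\,g^s. \tag{4}$$

**Proof of Lemma 1.** Put $x=g-1$ and $y=(1-\alpha)x$, and note that $s\ge10$.

*Case $y\le\alpha/2$.* We show that the left side of (4) is at most $1-y$. This is equivalent to
$$(1-\alpha)\{g(1-y)\}^s+\alpha(1-y)^s\ge1 .$$
Since $g(1-y)=1+\alpha x-xy\ge0$, Bernoulli's inequality bounds the first term below by $1-\alpha+s\alpha y-sy^2$. It therefore suffices to prove that
$$\alpha\{(1-y)^s-1+sy\}\ge sy^2 .$$
By Taylor's formula, the expression in braces equals $y^2I(y)$, where
$$I(y)=s(s-1)\int_0^1(1-v)(1-vy)^{s-2}\,dv .$$
The function $I$ is non-increasing on $(-\infty,1]$. Hence, using $s\alpha\ge4$,
$$I(y)\ge I(\alpha/2)\ge\frac4{\alpha^2}\Big(\frac{s\alpha}2-1\Big)\ge\frac s\alpha .$$

*Case $y>\alpha/2$.* By Jensen's inequality, the left side of (4) is at most $1/(1+y)\le1-y+y^2$. Since $g\ge1+y$, it suffices to prove that $sy^2(1+y)^{-s}\le\beta$.

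This function of $y$ decreases for $y\ge2/(s-2)$, and $\alpha/2\ge2/(s-2)$. Put $w=s\alpha$ and use $\log(1+\alpha/2)\ge2\alpha/5$. The value at $y=\alpha/2$ is then at most
$$\alpha\,\frac w4\,e^{-2w/5}\le\alpha e^{-w/4}\le\beta,$$
because $e^{3w/20}\ge3ew/20\ge w/4$. □

**Lemma 2 (Reverse hypercontractivity for edits).** *Assume A1. Let $0<\alpha\le1/2$, $s\alpha\ge5$, and $\Lambda\alpha e^{-s\alpha/4}\le\kappa<1$. For $A\subseteq\mathcal X^t$, let $H$ be the conditional probability, given the pool $X_1,\dots,X_N$, that an edit is incomplete or lies in $A$. Then*
$$E\big[H^{-1/s}\big]\le\frac{(1-\kappa)^{-N/s}}{P^t(A)}. \tag{5}$$

**Proof of Lemma 2.** For a bounded variable $U\ge0$, write $\|U\|=(E[U^{-1/s}])^{-s}$, with value zero if the expectation is infinite. This functional is monotone and positively homogeneous, and it fixes constants. By Fubini's theorem, it can be evaluated one independent coordinate at a time.

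It is also superadditive: for a finite measure $\mu$,
$$\Big\|\int U_z\,d\mu(z)\Big\|\ge\int\|U_z\|\,d\mu(z). \tag{6}$$
To see this, suppose the right side equals $c>0$. Then $c^{-1}\int U_z\,d\mu(z)$ is at least a mixture of the variables $U_z/\|U_z\|$, with weights $c^{-1}\|U_z\|\,d\mu(z)$. Jensen's inequality for the convex decreasing function $x^{-1/s}$ gives (6).

For a list $\mathbf y$ of length $i\le t$, let
$$f(\mathbf y)=P^{t-i}\{\mathbf z:(\mathbf y,\mathbf z)\in A\}.$$
Define $H_j(\mathbf y)$ like $H$, but for an edit that starts from the list $\mathbf y$ and has $j$ pool observations left to read. We prove by induction on $j$ that, for every $\mathbf y$,
$$\|H_j(\mathbf y)\|\ge(1-\kappa)^jf(\mathbf y)^s. \tag{7}$$
The case $j=N$ with $\mathbf y$ empty is (5).

If $i=t$, then $H_j(\mathbf y)=\mathrm I(\mathbf y\in A)=f(\mathbf y)^s$. If $i<t$ and $j=0$, the edit is incomplete and $H_0(\mathbf y)=1$. If $f(\mathbf y)=0$, there is nothing to prove.

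In the remaining case, put $g(x)=f(\mathbf y,x)/f(\mathbf y)$. This function is bounded and $\int g\,dP=1$. Let $X$ be the next pool observation. Then
$$H_j(\mathbf y)=(1-\kappa)\big\{(1-\alpha)H_{j-1}(\mathbf y,X)+\alpha H_{j-1}(\mathbf y)\big\}+\kappa\int H_{j-1}(\mathbf y,z)\,dQ(z).$$
Hold $X$ fixed and apply (6) and the induction hypothesis to the other $j-1$ observations. Then apply (6) to $X$. This gives
$$\|H_j(\mathbf y)\|\ge(1-\kappa)^{j-1}f(\mathbf y)^s\Big\{(1-\kappa)\big\|(1-\alpha)g(X)^s+\alpha\big\|+\kappa\int g^s\,dQ\Big\}. \tag{8}$$

Now integrate (4) against $P$, with $\beta=\kappa/\Lambda$. The linear term vanishes, so
$$\big\|(1-\alpha)g(X)^s+\alpha\big\|\ge\Big(1+\frac\beta s\int g^s\,dP\Big)^{-s}\ge1-\beta\int g^s\,dP\ge1-\kappa\int g^s\,dQ ,$$
where the last step uses A1. The expression in braces in (8) is therefore at least $1-\kappa$, which proves (7). □

**Lemma 3.** *Assume A1 and $\rho\le1/500$. If $P^t(A)\ge\delta$, then with probability at least $1-2\epsilon/3$, at least one of the $R$ edits in Step 2 lies in $A$.*

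**Proof of Lemma 3.** Take $s=5\log(e\Lambda/u)/\alpha$. Then $s\alpha\ge5$ and
$$\Lambda\alpha e^{-s\alpha/4}=\Lambda\alpha\Big(\frac u{e\Lambda}\Big)^{5/4}\le\alpha u=\kappa,$$
so Lemma 2 applies. By Markov's inequality, with probability at least $1-\epsilon/3$,
$$H\ge(1-\kappa)^N(\delta\epsilon/3)^s\ge e^{-2\kappa n}e^{-2s\ell}\ge e^{-81m\rho}. \tag{9}$$
Here we used $\log3\le\ell$, $2\kappa n=mu/4$, and $s\ell=40m\rho$.

An incomplete edit has more than $m/2$ skips. For every pool, this has probability at most
$$\binom N{m/2}\alpha^{m/2}\le\Big(\frac{2eN\alpha}m\Big)^{m/2}\le(e/4)^{m/2}\le e^{-m/6}\le e^{-83m\rho}.$$
Given a pool satisfying (9), each edit therefore lies in $A$ with probability at least $\frac12e^{-81m\rho}$. By (2), the conditional probability that all $R$ edits miss $A$ is at most
$$\exp\big(-\tfrac12e^{m\rho}\big)\le e^{-m\rho}\le(\delta\epsilon)^2\le\epsilon/3. \qquad\square$$

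**Previous results on reverse hypercontractivity.** Inequalities like (5) are classical when coordinates are resampled from $P$ itself (Borell, 1982; Mossel et al., 2013). The tensorization through (6) comes from that literature. Such resampling is not available when $P$ is unknown.

The idea of substituting a dominating measure is taken from Liu et al. (2020), who use it to sharpen the blowing-up method of Ahlswede et al. (1976). Substitution alone gives an exponent of order $\sqrt{n\Lambda\ell}$ in (9). For quadratic losses this leads to a remainder of order $\sqrt{\Lambda u}$, which is too large whenever the risk difference is $O(n^{-1/2})$.

In Lemma 1, deletions absorb the small fluctuations of $g$, and substitutions pay only for its large values. This lowers the exponent to order $(\ell/p)\log(e\Lambda/u)$. The principle that a few added points suffice where a small change of sample size does not is reminiscent of Friedgut (1999) and of Bourgain's appendix to that article.

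### 3.1 Quadratic loss function

**Theorem 1.** *Let $\hat\Psi_1,\dots,\hat\Psi_K$ be arbitrary candidates, and let $\hat\psi_n$ be the estimator of Section 2.3.*

**Assumptions.** *A1 and A2 hold.*

**Finite sample result.** *For each $\eta\in(0,1]$, with probability at least $1-\epsilon$,*
$$d(\hat\psi_n,P)\le(1+\eta)\,q_t(\delta)+\frac{48M}{\eta}\,\Delta. \tag{10}$$

**Asymptotic result.** *With the default tuning, with probability at least $1-1/n$,*
$$d(\hat\psi_n,P)\le(1+o(1))\,q_t(1/n)+n^{-1+o(1)}. \tag{11}$$

**Proof of Theorem 1.**

**Finite sample result.** If $\rho>1/500$, then $\Delta>1/4$, and (10) follows from $d\le M/2$. So suppose $\rho\le1/500$.

Denote the $RK$ fits by $\psi_j$, and put $d_j=d(\psi_j,P)$. The set
$$A=\Big\{\mathbf y\in\mathcal X^t:\min_kd(\hat\Psi_k(\mathbf y),P)\le q_t(\delta)\Big\}$$
has $P^t(A)\ge\delta$. By Lemma 3,
$$\Pr\Big(\min_jd_j\le q_t(\delta)\Big)\ge1-2\epsilon/3. \tag{12}$$

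Condition on the pool and the edits. Let $\hat d_j$ be the validation average of $L(X,\psi_j)-L(X,\psi)$. Step 3 chooses an index $\hat\jmath$ that minimizes $\hat d_j$.

Put $z=16M\Delta/\eta$ and $y_j=\eta d_j/3+z$, so that $Md_j+My_j/3\le4My_j/\eta$. Bernstein's inequality for $m/2$ observations, together with A2, gives
$$\Pr\big(|\hat d_j-d_j|>y_j\big)\le2\exp\Big(-\frac m4\,\frac{y_j^2}{Md_j+My_j/3}\Big)\le2\exp\Big(-\frac{m\eta z}{16M}\Big)=2e^{-m\Delta}.$$
Since $R\le e^{83m\rho}$, it follows from (1) and (2) that
$$2RKe^{-m\Delta}\le2e^{-42m\rho}\le\epsilon/3. \tag{13}$$
Outside an event of probability $\epsilon/3$, we therefore have
$$(1-\eta/3)\,d_{\hat\jmath}\le(1+\eta/3)\min_jd_j+2z.$$
This implies $d_{\hat\jmath}\le(1+\eta)\min_jd_j+3z$. Combining it with (12) proves (10).

**Asymptotic result.** Take $\eta=1/\log n$ and use (3). □

The next result answers the question of Section 1.1. It compares $\hat\psi_n$ with the oracle trained on all $n$ observations.

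**Corollary 1.**

**Assumptions.** *A1 and A2 hold, and $n^\gamma D_n\Rightarrow Z$ for some $\gamma\in(0,1)$. Let $z_*$ be the left endpoint of the support of $Z$.*

**Asymptotic result.** *With the default tuning, which depends on neither $\gamma$ nor $Z$,*
$$n^\gamma d(\hat\psi_n,P)\le z_*+o_P(1),\qquad \limsup_n\,n^\gamma E[d(\hat\psi_n,P)]\le z_*. \tag{14}$$
*Moreover, for every $x>0$,*
$$\limsup_n\,\Pr\big(d(\hat\psi_n,P)>xD_n\big)\le\Pr(Z\le z_*/x). \tag{15}$$
*In particular, if $z_*>0$, then $d(\hat\psi_n,P)/D_n\le1+o_P(1)$.*

**Proof of Corollary 1.** Let $z_*<z<z'$. By the portmanteau theorem,
$$\liminf_t\Pr(t^\gamma D_t<z)\ge\Pr(Z<z)>0.$$
Hence $q_t(1/n)\le zt^{-\gamma}$ for large $n$. Since $t/n\to1$ and $\gamma<1$, (11) gives
$$\Pr\big(n^\gamma d(\hat\psi_n,P)>z'\big)\le1/n$$
for large $n$. As $d\le M$, this proves (14). It also bounds the probability in (15) by $1/n+\Pr(n^\gamma D_n\le z'/x)$. Apply the portmanteau theorem again and let $z'\downarrow z_*$. □

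By Fatou's lemma, every rule that selects only the index $k$ has limiting rescaled expected risk difference at least $E[Z]$. This includes the oracle. So (14) is a strict improvement unless $Z$ is constant.

Corollary 1 needs only marginal convergence. The last sentence of Corollary 1 in Dudoit and van der Laan (2003) asserts that, for a single split, marginal convergence also gives $D_n/D_t\to1$ in probability. That assertion needs a further assumption. Let $Y$ be a fair sign independent of the covariates, and let the only candidate predict the constant $n^{-\gamma/2}(2+Y_1\cdots Y_n)/3$. Then $n^\gamma D_n$ and $t^\gamma D_t$ are independent, and each is uniform on $\{1/9,1\}$.

### 3.2 General loss function

**Theorem 2.** *Consider the same candidates and estimator as in Theorem 1.*

**Assumptions.** *A1 and A3 hold.*

**Finite sample result.** *With probability at least $1-\epsilon$,*
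$$d(\hat\psi_n,P)\le q_t(\delta)+2M\sqrt\Delta. \tag{16}$$

**Asymptotic result.** *If $n^\gamma D_n\Rightarrow Z$ for some $\gamma\in(0,1/2)$, then (14) and (15) hold with the default tuning.*

**Proof of Theorem 2.** If $\rho>1/500$, then $2M\sqrt\Delta>M$ and (16) is trivial. Otherwise (12) holds, since its proof did not use A2.

Condition on the pool and the edits. By Hoeffding's inequality, the validation loss of a given fit differs from its risk by more than $M\sqrt\Delta$ with probability at most $2e^{-m\Delta}$. By (13), with probability at least $1-\epsilon/3$ no fit deviates by this much, and then $d_{\hat\jmath}\le\min_jd_j+2M\sqrt\Delta$. This proves (16).

With the default tuning, $\sqrt\Delta=n^{-1/2+o(1)}$, and the proof of Corollary 1 applies. □

### 3.3 Optimality of the remainder

The term $\rho$ has $np^2$ in its denominator and carries a logarithmic factor. Both features are unavoidable, even for a single candidate and for procedures that know the model.

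**Theorem 3.** *There is an absolute constant $\ell_0$ for which the following holds.*

**Assumptions.** *$\Lambda\ge3$ and $\ell_0\le\ell\le np^2$. The loss is the squared error loss or the indicator loss.*

**Finite sample result.** *There exist distributions $Q,P_1,\dots,P_J$ for $X=(W,Y)$ on a finite set, with $Y\in\{-1,1\}$ and $P_j\le\Lambda Q$, and a single candidate $\hat\Psi$, such that:*

*(a) $q_t(\delta)=0$ under every $P_j$;*

*(b) every estimator $\psi_n$ based on $n$ observations, possibly randomized, satisfies*
$$\max_j\,P_j^n\big(d(\psi_n,P_j)\ge\zeta\big)>\epsilon,$$
*where $\zeta=\min(1,\rho)/800$ for the squared error loss and $\zeta=\sqrt{\min(1,\rho)}/120$ for the indicator loss.*

Because $q_t(\delta)=0$, a larger leading constant in (10) or (16) would not permit a smaller remainder. Under these assumptions, Theorems 1 and 2 thus have the optimal order whenever $\log K\le m\rho$. Letting $\Lambda\to\infty$ shows that A1 cannot be dropped.

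**Proof of Theorem 3.** In the construction, one of $J$ covariates is relevant, and rare flagged observations carry extra information about which one it is. The random number of flagged observations matters more than the $m$ additional observations.

**Construction.** Put
$$\pi=\frac u{100},\qquad a=\frac\Lambda{3\pi},\qquad b=\log a,\qquad \tau=\min\Big(\frac12,\sqrt{\frac{\pi b}2}\Big).$$
Then $b\ge\log(e\Lambda/u)\ge1$, and so
$$\tau^2\ge\min(1,\rho)/200. \tag{17}$$

The covariates are $W=(F,V,S)$, with $F\in\{0,1\}$, $V\in\{0,1\}^J$, and $S\in\{-1,1\}^J$. The integer $J$ is chosen below. Under $Q_\omega$, all coordinates are independent, $F$ is Bernoulli$(\omega)$, each $V(j)$ is Bernoulli$(1/a)$, and $Y$ and the $S(j)$ are fair signs. Define $P_{j,\omega}$ by its density with respect to $Q_\omega$,
$$h_j(X)=\{1+\tau YS(j)\}\{1-F+aFV(j)\}.$$
Take $Q=Q_{1/2}$ and $P_j=P_{j,\pi}$. Then $dP_j/dQ\le\frac32\max(2,2\pi a)=\Lambda$.

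Let $\mathbf\Psi$ consist of all functions of $W$ with values in $[-1,1]$ for the squared error loss, and in $\{-1,1\}$ for the indicator loss. Under $P_j$, the risk minimizers are $\tau S(j)$ and $S(j)$, respectively. Let $\mathcal L_j$ be the product of $h_j$ over the sample. The candidate $\hat\Psi$ finds an index $\hat\jmath$ that maximizes $\mathcal L_j$ and returns the corresponding risk minimizer.

**Two bounds for identifying $j$.** Consider $n'$ observations from $P_{j,\omega}$, and put $T=\log\mathcal L_j$. The law of $T$ depends on neither $j$ nor $J$.

For $i\ne j$, the variables $h_i$ and $h_j$ are conditionally independent under $Q_\omega$ given $(F,Y)$, each with conditional mean one. Hence $E[\mathcal L_i]=1$ under $P_{j,\omega}^{n'}$. Markov's inequality and a union bound give, for $x>0$,
$$P_{j,\omega}^{n'}(\hat\jmath=j)\ge\Pr(T\ge\log J+x)-e^{-x}. \tag{18}$$
Conversely, any rule $\tilde\jmath$ satisfies
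$$P_{j,\omega}^{n'}\big(\tilde\jmath=j,\ \mathcal L_j\le Je^{-x}\big)\le Je^{-x}\,Q_\omega^{n'}(\tilde\jmath=j).$$
Averaging over $j$ gives
$$\max_jP_{j,\omega}^{n'}(\tilde\jmath\ne j)\ge\Pr(T\le\log J-x)-e^{-x}. \tag{19}$$

Under $P_{j,\omega}$, the variable $\log h_j$ is the sum of the independent terms $bF$ and $\log(1+\tau YS(j))$. The second term has mean $C\in[0,\tau^2]$ and variance $(1-\tau^2)\,\mathrm{artanh}^2\tau\le\tau^2$. Therefore
$$E[T]=n'(b\omega+C),\qquad \mathrm{Var}[T]\le n'(b^2\omega+\tau^2). \tag{20}$$

**Choice of $J$.** Define
$$(\omega_1,\omega_2)=\begin{cases}\big(\pi\frac{1+p}{1-p},\ \pi\big)&\text{if }\delta\le\epsilon,\\[2pt] \big(\pi,\ \pi(1-2p)\big)&\text{if }\delta>\epsilon.\end{cases}$$
Let $T_1$ correspond to $(n',\omega)=(t,\omega_1)$, and $T_2$ to $(n,\omega_2)$. In both cases, $t\omega_1-n\omega_2=m\pi$. Put $x=bm\pi/16$. By (20),
$$E[T_1]-E[T_2]=m(b\pi-C)\ge8x,\qquad \mathrm{Var}[T_i]\le2b^2n\pi .$$

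Take $\ell_0=204800$. Then $x=b\ell/(1600p)\ge3$, and Chebyshev's inequality gives
$$\Pr\big(|T_i-E[T_i]|>x\big)\le\frac{512}{np^2\pi}=\frac{51200}{\ell}\le\frac14 .$$
Set $J=\lceil\exp(E[T_2]+4x)\rceil$. Since $E[T_2]\ge0$, we have $4x\le\log J-E[T_2]\le5x$. As $e^{-x}\le1/12$, (18) and (19) yield
$$\min_jP^t_{j,\omega_1}(\hat\jmath=j)\ge\frac23,\qquad \max_jP^n_{j,\omega_2}(\tilde\jmath\ne j)\ge\frac23\quad\text{for every }\tilde\jmath. \tag{21}$$

**Return to the flag rate $\pi$.** One statement in (21) already concerns the rate $\pi$. For the other, the Kullback–Leibler divergence of $P^{n'}_{j,\omega}$ from $P_j^{n'}$ involves only the flags. It is at most
$$\frac{n'(\omega-\pi)^2}{\pi(1-\pi)}\le16np^2\pi=0.16\,\ell .$$
For an event $G$, the data processing inequality bounds this divergence below by $P^{n'}_{j,\omega}(G)\log\{1/P_j^{n'}(G)\}-\log2$. Hence $P^{n'}_{j,\omega}(G)\ge2/3$ implies
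$$P_j^{n'}(G)\ge\exp\{-\tfrac32(0.16\,\ell+\log2)\}>e^{-\ell/2}\ge\min(\delta,\epsilon).$$
Since also $2/3>\max(\delta,\epsilon)$, in both cases we obtain
$$\min_jP_j^t(\hat\jmath=j)\ge\delta,\qquad \max_jP_j^n(\tilde\jmath\ne j)>\epsilon\quad\text{for every }\tilde\jmath. \tag{22}$$
The first inequality is (a).

**From identification to risk.** The event $\{F=0\}$ has probability at least $1/2$. Given this event, $W$ has the same law $\nu$ under every $P_j$, and the $S(j)$ are independent fair signs.

For the squared error loss, $d(\psi',P_j)\ge\frac12\int(\psi'-\tau S(j))^2d\nu$. The functions $\tau S(j)$ are at mutual distance $\sqrt2\,\tau$ in $L_2(\nu)$. So $d(\psi',P_j)<\tau^2/4$ for at most one $j$.

For the indicator loss, $d(\psi',P_j)\ge\frac\tau2\,\nu(\psi'\ne S(j))$, and $\nu(S(i)\ne S(j))=1/2$ for $i\neq j$. So $d(\psi',P_j)<\tau/8$ for at most one $j$.

By (17), for either loss there is at most one $j$ with $d(\psi_n,P_j)<\zeta$. Let $\tilde\jmath$ be that index when it exists, and $1$ otherwise. Then (b) follows from (22). □

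**Previous results on finite-length coding.** Inequalities (18) and (19) are the threshold bounds of Shannon (1957) and Verdú and Han (1994). That the variance of the log-likelihood ratio governs the transition from failure to success is the dispersion phenomenon (Polyanskiy et al., 2010). The flags in our construction raise this variance enough to match the factor $\log(e\Lambda/u)$.

## 4 Results for performance assessment

Performance can be reported as an expected risk or as a quantile of the conditional risk. We now show that, for optimal performance at nonparametric rates, the two agree to first order. Throughout this section, $\mathcal M$ is a model whose members all satisfy A1 and A2 with the same $Q$, $\Lambda$, and $M$. Estimators may be randomized.

### 4.1 A strong converse for the minimax risk

Let
$$\mathcal R_n\equiv\inf_{\psi_n}\sup_{P\in\mathcal M}E[d(\psi_n,P)].$$
This definition leaves open that some estimator reaches $\mathcal R_n/2$ with probability $0.9$ under every $P$. The next theorem excludes this, even with an exponentially small probability in place of $0.9$.

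**Theorem 4.** *For $\eta\in(0,1]$, put*
$$h\equiv\frac{\eta^2p^2\,n\mathcal R_n}{10^5M\log(e\Lambda n)}.$$

**Finite sample result.** *Suppose $h\ge\log n$.*

*(a) Every estimator $\psi_t$ based on $t=n(1-p)$ observations satisfies*
$$\inf_{P\in\mathcal M}\Pr\big(d(\psi_t,P)\le(1-\eta)\mathcal R_n\big)\le e^{-h}.$$

*(b) Some estimator $\psi_n$ based on $n$ observations satisfies*
$$\sup_{P\in\mathcal M}\Pr\big(d(\psi_n,P)>(1+\eta)\mathcal R_t\big)\le e^{-h}.$$

**Asymptotic result.** *Suppose $\mathcal M$ is fixed and $\mathcal R_n$ is regularly varying with index $-\gamma$, where $0\le\gamma<1$. For each $\eta\in(0,1)$, there is a $c>0$ such that, for all large $n$, both*
$$\sup_{\psi_n}\inf_{P\in\mathcal M}\Pr\big(d(\psi_n,P)\le(1-\eta)\mathcal R_n\big)\quad\text{and}\quad\inf_{\psi_n}\sup_{P\in\mathcal M}\Pr\big(d(\psi_n,P)>(1+\eta)\mathcal R_n\big)$$
*are at most $\exp(-c\,n\mathcal R_n/\log n)$.*

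**Proof of Theorem 4.**

**Finite sample result.** Since $n\ge4$, we have $h>1$. Together with $\mathcal R_n\le M$, this gives
$$M/n\le10^{-5}\eta\mathcal R_n,\qquad e^{-h}\le1/n\le10^{-5}\eta. \tag{23}$$
Apply Theorem 1 with $K=1$, with $\delta=\epsilon=e^{-h}$, and with $\eta/2$ in place of $\eta$. Here $u=2h/(np^2)$ lies in $[1/n,1]$, so
$$\rho\le u\log(e\Lambda n)=\frac{2\eta^2\mathcal R_n}{10^5M}.$$
Thus, under each $P\in\mathcal M$, with probability at least $1-e^{-h}$,
$$d(\hat\psi_n,P)\le(1+\eta/2)\,q_t(e^{-h})+0.24\,\eta\mathcal R_n. \tag{24}$$
The estimator $\hat\psi_n$ does not depend on $P$.

Suppose (a) fails for some $\psi_t$, and use that estimator as the candidate. Then $q_t(e^{-h})\le(1-\eta)\mathcal R_n$ under every $P$. By (23) and (24),
$$\sup_PE[d(\hat\psi_n,P)]\le(1-\eta/2)\mathcal R_n+0.24\,\eta\mathcal R_n+M/n<\mathcal R_n .$$
This contradicts the definition of $\mathcal R_n$.

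For (b), note that $\mathcal R_t\ge\mathcal R_n>0$. Choose a candidate whose maximal expected risk difference at size $t$ is at most $(1+\eta/20)\mathcal R_t$. By Markov's inequality and (23), under every $P$,
$$\Pr\big(D_t\le(1+\eta/6)\mathcal R_t\big)\ge1-\frac{1+\eta/20}{1+\eta/6}\ge\frac\eta{10}\ge e^{-h}.$$
The right side of (24) is then at most
$$\{(1+\eta/2)(1+\eta/6)+0.24\,\eta\}\mathcal R_t\le(1+\eta)\mathcal R_t .$$

**Asymptotic result.** Let $m=2\lceil p_0n/2\rceil$ for a small constant $p_0>0$. Regular variation gives $\mathcal R_{n\pm m}/\mathcal R_n\to(1\pm p_0)^{-\gamma}$. Choose $p_0$ so that, for large $n$,
$$(1-\eta/2)\mathcal R_{n+m}\ge(1-\eta)\mathcal R_n,\qquad(1+\eta/2)\mathcal R_{n-m}\le(1+\eta)\mathcal R_n .$$
Apply (a) to the sample sizes $(n,n+m)$ and (b) to the sample sizes $(n-m,n)$, both with $\eta/2$. In each case $h\asymp n\mathcal R_n/\log n$. Because $\gamma<1$, the condition on $h$ holds for large $n$. □

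For example, let $\mathcal M$ be *any* class of densities on $[0,1]$ bounded by $\Lambda$. Take $\mathbf\Psi$ to be the functions with values in $[0,\Lambda]$, and let $L(x,\psi')=\int\psi'^2-2\psi'(x)$. Then $d$ is the integrated squared error, and A2 holds with $M=6\Lambda^2$. Any exact asymptotic $\mathcal R_n\sim Cn^{-\gamma}$ with $\gamma<1$ therefore holds at every fixed quantile level, with the same constant $C$. Efromovich and Pinsker (1982) give asymptotics of this form for ellipsoids.

**Previous results for minimax quantiles.** Ma et al. (2024) determine upper minimax quantiles up to constants in a range of models. Their general transfer between levels (Proposition 9) multiplies both the sample size and the loss by constants, and requires success probability above $1/2$. Venkataramanan and Johnson (2018) and Esposito (2026) obtain high-probability lower bounds from information measures, which must be evaluated for the model at hand. For Gaussian white noise, Tsybakov (1997) extends Pinsker's constant to general functions of the $L_2$ error. Theorem 4 preserves the exact constant without using the geometry of the model or the value of that constant.

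### 4.2 Relative stability of optimal estimators

An estimator is *relatively stable* if the ratio of its error to its expected error tends to one. Write $\mathrm{mad}(D)=\min_cE|D-c|$ for the mean absolute deviation of $D$. Selecting the training set subtracts this whole quantity from the oracle's expected risk.

**Theorem 5.**

**Finite sample result.** *Under the assumptions of Theorem 1,*
$$E[d(\hat\psi_n,P)]\le(1+\eta)\big\{E[D_t]-\mathrm{mad}(D_t)\big\}+\frac{48M}\eta\Delta+M(2\delta+\epsilon). \tag{25}$$

**Asymptotic result.** *Let $\Pi$ be a prior on a fixed model $\mathcal M$. Suppose the Bayes risk $\mathcal B_n=\inf_{\psi_n}\int E[d(\psi_n,P)]\,d\Pi(P)$ is regularly varying with index $-\gamma$, where $0\le\gamma<1$. Then every sequence of estimators with $\int E[d(\psi_n,P)]\,d\Pi(P)\sim\mathcal B_n$ satisfies*
$$\int E\big|d(\psi_n,P)-E[d(\psi_n,P)]\big|\,d\Pi(P)=o(\mathcal B_n).$$

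**Proof of Theorem 5.**

**Finite sample result.** Put $q=q_t(\delta)$. Then $\Pr(D_t<q)\le\delta$ and $0\le q\le M/2$. Hence
$$\mathrm{mad}(D_t)\le E|D_t-q|=E[D_t]-q+2E[(q-D_t)_+]\le E[D_t]-q+M\delta .$$
Substitute the resulting bound on $q$ into (10), and use $d\le M$ on the exceptional event.

**Asymptotic result.** Given $t$, put $n=t+2\lceil t/\log t\rceil$. Use $\psi_t$ as the only candidate, with $\delta=\epsilon=1/n$ and $\eta=1/\log n$. By (3), the last two terms of (25) are $o(\mathcal B_t)$, uniformly in $P$. Integrating (25) against $\Pi$ gives
$$\mathcal B_n\le(1+o(1))\,\mathcal B_t-\int\mathrm{mad}(D_t)\,d\Pi .$$
Regular variation gives $\mathcal B_n/\mathcal B_t\to1$, so the integral is $o(\mathcal B_t)$. Finally, $E|D_t-E[D_t]|\le2\,\mathrm{mad}(D_t)$. □

**Previous results on relative stability.** Györfi et al. (2002) establish relative stability for histogram, kernel, partitioning, and nearest neighbor estimators, using the form of each estimator. Theorem 5 derives an averaged version of the property from optimality alone.

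## 5 Discussion

In a dominated model, a vanishing proportion of spare observations suffices to attain the lower quantiles of an arbitrary estimator's conditional risk. The cost is governed by $u=\log(1/(\delta\epsilon))/(np^2)$, and Theorem 3 shows that no other procedure has a cost of smaller order.

The restriction to rates slower than $1/n$ is necessary. For a sample mean, the rescaled risk difference converges to a multiple of $\chi^2_1$, so $z_*=0$. Yet no estimator has expected risk difference $o(1/n)$ uniformly over a regular model.

The selector is not a practical algorithm. For fixed $p$, $\delta$, and $\epsilon$, it uses a number of fits polynomial in $n\Lambda$, but the degree is large. With the default tuning the number is superpolynomial. The numerical constants, including $\ell_0$, are crude. We have also not shown that the factor $\log n$ in the exponent of Theorem 4 is necessary, and it may be removable for densities bounded from below as well as from above.
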